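# SIMULATED ANNEALING VERSUS EXHAUSTIVE SEARCH: THE WORST CASE FOR SATISFIABILITY

Claude

*Autonomous unpublished manuscript*

## Abstract

The general finite-time bounds for Simulated Annealing allow it more steps than there are configurations. We compare it with exhaustive search on satisfiability, with a uniform random start, single-variable flips, and the number of violated clauses as cost. For fixed $k$, on every satisfiable $k$-CNF formula with $n$ variables and polynomially many clauses, geometric cooling with restarts finds a solution in $2^{n-\Omega(n/\log n)}$ steps with probability at least one half. Conversely, there are satisfiable formulas of polynomial size on which every annealing schedule needs $2^{n-O(n(\log\log n)^2/\log n)}$ steps. This holds even for adaptive and non-monotone schedules, and for every rule for accepting uphill moves. The hard formulas have clauses of width at most 3 if clauses may be repeated, and at most 4 otherwise.

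## 1. Introduction

Mitra, Romeo and Sangiovanni-Vincentelli [1] proved that Simulated Annealing [2] with a logarithmic schedule converges to the optimal configurations, and they bounded the error at finite time. On $\{0,1\}^n$ with single flips, their bound after $m$ steps decays like $m^{-a}$ with $a\le n^{-n}$. It is therefore useful only long after all configurations could have been listed. This weakness of the convergence theory is well known [3]. It leaves a basic question: on an NP-complete problem, is annealing faster than exhaustive search on *every* instance, and by how much?

We answer this for satisfiability. The cost is the number of violated clauses, the start is uniform, and each step proposes to flip a uniformly chosen variable. Consider a formula with $n$ variables and at most $\Delta n$ clauses, each with at most $k$ literals, where $\Delta\ge1$ and $n\ge 8k\log(10\Delta)$. Use the geometric schedule

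$$T_m=(10\Delta)^{1-m/N},\qquad m=0,1,\dots,N,\qquad N=\lceil n/(8k)\rceil. \tag{1.1}$$

If the least cost is at most $n/(40k)$, and in particular if the formula is satisfiable, we prove that the run ends at a global optimum with probability at least

$$2^{-n+n/(50k\log(10\Delta))}. \tag{1.2}$$

Our second result shows that this dependence on $\Delta$ is nearly the best possible. For large $n$ and $e^{\sqrt{\log n}}\le\Delta\le\sqrt n$, we construct a satisfiable formula with at most $\Delta n$ clauses on which the probability of visiting a solution within $m$ steps is at most

$$(m+1)\,2^{-n+Cn(\log\log\Delta)^2/\log\Delta}. \tag{1.3}$$

The formula has width 3 with repeated clauses, or width 4 with distinct clauses. The bound holds for every algorithm that accepts all proposed moves that do not raise the cost, whatever it does with the others. On polynomial-size formulas of these widths, annealing thus beats enumeration by an almost exponential factor, and no schedule makes the factor exponential.

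The proof of (1.2) follows the mean cost, a direction suggested in [1], but for the time-reversed process that heats an optimum. The proof of (1.3) uses a formula in which every gain from rejecting uphill moves is cancelled by the improbability of the states where the gain is available.

Hajek [4] found the sharp condition for convergence on a fixed landscape, and Catoni [5] the optimal asymptotic rate. Exponential or stretched exponential lower bounds are known for matching [6] and independent sets [7], the latter also for adaptive schedules. They do not reach the cost of enumeration. The closest work is that of Hirsch [8] on greedy local search for satisfiability. He proved exponential lower bounds, and upper bounds $2^{\alpha n}$ with $\alpha<1$ for a class of linear-size formulas. We know of no earlier bound of type (1.2) or (1.3) for annealing. Algorithms designed for satisfiability are faster [9,10], and a saving of order $n/\log\Delta$ is known for other algorithms even with unbounded width [11,12].

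The reversal identity we use is due to Crooks [13]; see also Neal [14]. Bounding entropy by the heat absorbed on warming comes from the physics of glasses [15]. The Poisson construction of Section 4 is standard [16].

## 2. Preliminaries

A *$k$-CNF formula* is a list of clauses, each containing at most $k$ literals on distinct variables. Clauses may be repeated unless we say otherwise. For $x\in\{0,1\}^n$, the cost $c(x)$ is the number of violated clauses. Its minimum is $c^*$, and $S^*$ is the set of minimizers. We write $x^i$ for $x$ with variable $i$ flipped.

Simulated Annealing starts from a uniform $X_0$. At time $m$ it picks $i$ uniformly and moves from $x$ to $x^i$ with probability $\min[1,e^{-\{c(x^i)-c(x)\}/T_m}]$.

A *hill climber* has the same start and the same proposals, and accepts every proposal that does not raise the cost. Its other decisions may depend on the formula, the history, the proposal and private randomness. Annealing with any schedule is a hill climber. The term is borrowed from [17].

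For $x\in S^*$, let $I(x)$ be the number of indices $i$ with $x^i\notin S^*$. We use a lemma of Paturi, Pudlák and Zane [10], valid for every nonempty subset $S^*$ of the cube:

$$\sum_{x\in S^*}2^{I(x)-n}\ge1. \tag{2.1}$$

Logarithms are natural. The letter $C$ and the constants in $O(\cdot)$ are absolute in Sections 4, 5, 6.1 and Theorem 6.1.

## 3. Geometric Cooling

In this section $\Delta\ge1$, $n\ge8k\log(10\Delta)$, the $k$-CNF formula has at most $\Delta n$ clauses, and the schedule is (1.1). Put

$$\lambda=\frac nN\log(10\Delta),\qquad \beta_s=1/T_{N-s}=e^{-\lambda s/n}.$$

Then $\lambda\le8k\log(10\Delta)\le n$ and $N\le n/(4k)$.

### 3.1 Time Reversal

Fix $x\in S^*$. Let $Y_0=x$, and obtain $Y_{s+1}$ from $Y_s$ by one annealing step at temperature $1/\beta_s$. Define the mean cost and the absorbed heat by

$$E_s=\mathbb E\,c(Y_s),\qquad Q(x)=\sum_{s=0}^N\beta_s(E_{s+1}-E_s).$$

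**Proposition 3.1.** $\Pr(X_{N+1}=x)\ge2^{-n}e^{Q(x)}$.

*Proof.* The transition matrix at inverse temperature $\beta$ satisfies $P(y',y)=P(y,y')e^{\beta\{c(y')-c(y)\}}$. Multiplying along a path and summing over paths gives

$$\Pr(X_{N+1}=x)=2^{-n}\,\mathbb E\exp\sum_{s=0}^N\beta_s\{c(Y_{s+1})-c(Y_s)\}.$$

Apply Jensen's inequality. □

### 3.2 The Absorbed Heat

Let $B_i(y)$ be the number of clauses whose only true literal belongs to variable $i$. Let $M_i(y)$ be the number of violated clauses containing variable $i$. Then

$$c(y^i)-c(y)=B_i-M_i,\qquad \sum_iB_i\le\Delta n,\qquad \sum_iM_i\le k\,c(y). \tag{3.1}$$

Put $h(u)=u\min(1,e^{-u})$ and $G_s=\sum_i\mathbb E\,h(\beta_sB_i(Y_s))$.

**Proposition 3.2.** $\displaystyle(\lambda+k)Q(x)\ge\frac\lambda n\sum_{s=0}^NG_s-2kc^*$.

*Proof.* The function $h$ is 1-Lipschitz, so (3.1) gives

$$\beta_s(E_{s+1}-E_s)=\frac1n\sum_i\mathbb E\,h(\beta_s(B_i-M_i))\ge\frac{G_s-k\beta_sE_s}{n}. \tag{3.2}$$

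Summation by parts, with $\beta_0=1$ and $E_0=c^*$, gives

$$Q(x)\ge-c^*+\sum_{s=1}^N(\beta_{s-1}-\beta_s)E_s\ge-2c^*+\frac\lambda n\sum_{s=0}^N\beta_sE_s.$$

Sum (3.2) over $s$ and use this bound on $\sum_s\beta_sE_s$. □

The quantity $G_s$ counts the variables for which $\beta_sB_i$ is of order one. We next show that many variables must pass through this range, however the values $B_i$ evolve.

**Proposition 3.3.** $\displaystyle\frac\lambda n\sum_{s=0}^NG_s\ge0.23\,I(x)-0.05\,n$.

*Proof.* Put $\phi(u)=1-e^{-u}$ and $H_s=\sum_i\mathbb E\,\phi(\beta_sB_i(Y_s))$.

Suppose $B_i>0$, and let $B_{ij}$ count the clauses counted by $B_i$ that contain variable $j$. Flipping $j$ lowers $B_i$ by at most $B_{ij}$. By concavity, $\phi(\beta_sB_i)$ then keeps at least a fraction $1-B_{ij}/B_i$ of its value. Each $j$ is flipped with probability at most $1/n$, and $\sum_jB_{ij}\le kB_i$. Hence

$$\sum_i\mathbb E\,\phi(\beta_sB_i(Y_{s+1}))\ge(1-k/n)H_s.$$

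For $\alpha=e^{-\lambda/n}$ and $u\ge0$,

$$\phi(u)-\phi(\alpha u)\le(\alpha^{-1}-1)h(\alpha u)\le(2\lambda/n)\,h(\alpha u).$$

Therefore $H_{s+1}\ge(1-k/n)H_s-(2\lambda/n)G_{s+1}$. Since $(1-k/n)^N\ge3/4$, iteration gives

$$\frac{2\lambda}n\sum_{s=1}^NG_s\ge\frac34H_0-H_N.$$

If $x^i\notin S^*$ then $B_i(x)\ge1$, so $H_0\ge(1-e^{-1})I(x)$. By (3.1), $H_N\le\beta_N\Delta n=n/10$. □

### 3.3 Probability of Success

**Theorem 3.1.** Under the assumptions of this section, if $c^*\le n/(40k)$, then

$$\Pr(X_{N+1}\in S^*)\ge2^{-n+n/(50k\log(10\Delta))}.$$

*Proof.* Propositions 3.2 and 3.3 give $(\lambda+k)Q(x)\ge0.13n-0.23\{n-I(x)\}$. Since $0.23/(\lambda+k)\le\log2$, Proposition 3.1 and (2.1) yield

$$\Pr(X_{N+1}\in S^*)\ge2^{-n}e^{0.13n/(\lambda+k)}\sum_{x\in S^*}2^{I(x)-n}\ge2^{-n}e^{0.13n/(\lambda+k)}.$$

Finally, $\lambda+k\le8.5k\log(10\Delta)$. □

## 4. A Family of Hard Formulas

From now on $n$ is large and $e^{\sqrt{\log n}}\le\Delta\le\sqrt n$. Let $K$ be the largest integer with $2K^{20K}\le\Delta$, so that $K$ has order $\log\Delta/\log\log\Delta$. Put

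$$b=K^{19},\qquad W_j=(bK)^{K-j}\quad(1\le j\le K).$$

### 4.1 Construction

The variables form a tree of depth three.

- The root is $v$.
- Its children are variables $w_B$, one for each *block* $B$.
- Each $w_B$ has $b$ children $y_r$, called *switches*.
- Each $y_r$ has $K$ children $z_{r1},\dots,z_{rK}$, called *leaves*.

A switch and its leaves form a *row*. We take as many blocks as possible while keeping at least $\sqrt n$ spare variables outside the tree. If $J$ is the number of blocks, then $JbK=n-O(n/K)$.

The cost is

$$\begin{aligned}c={}&v+\sum_Bw_B(1-v)+\sum_B\sum_{r\in B}y_r(1-w_B)\\&+\sum_B\sum_{r\in B}\sum_{j=1}^KW_j\,z_{rj}(1-y_r)\Big[1+\sum_{r'\in B}\sum_{j'>j}(1-z_{r'j'})\Big].\end{aligned}\tag{4.1}$$

After expanding the bracket, each product indicates the violation of a clause with at most three literals, and $W_j$ is its multiplicity. The bracket is at most $bK$, so there are at most $\Delta n/2$ clauses. The cost is zero exactly when all tree variables are zero.

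To remove repetitions, replace the $t$-th copy of each clause $D$ by $D\vee u_t$ and $D\vee\neg u_t$, where $u_t$ is the $t$-th spare variable. This gives at most $\Delta n$ distinct clauses of width at most four, with the same cost function.

Row $r$ is *live* if $y_r=0$ and *dead* otherwise. It is *solved* if all its variables are zero. A block is *solved* if all its rows are. The *front* $f_B$ is the least $j<K$ such that some live row of $B$ has $z_{rj}=1$. If there is no such $j$, put $f_B=K$. By definition,

$$z_{rj}=0\quad\text{whenever }r\in B\text{ is live and }j<f_B. \tag{4.2}$$

### 4.2 Forced Moves

Fix a hill climber and embed it in continuous time. Give each variable two independent Poisson processes of rate $1/2$, its *0-rings* and its *1-rings*. A ring whose value differs from the current value proposes a flip. Proposals then arrive at total rate $n/2$ at uniformly chosen variables, and their times are independent of the discrete run.

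A variable can become 0 only at a 0-ring. We call a 1-ring *obeyed* if the variable equals 1 just after it.

**Proposition 4.1.**

(i) A 1-ring at $v$, $w_B$ or $y_r$ is obeyed if a neighbor of that variable in the tree equals 1.

(ii) A 1-ring at $z_{rj}$, $r\in B$, is obeyed if $r$ is dead or $f_B<j$.

*Proof.* Raising a variable in (i) adds at most 1 to the cost, and adds nothing if its parent is 1. It removes at least 1 if a child is 1.

Raising $z_{rj}$ adds at most $(1-y_r)bKW_j$. If $f_B<j$, it removes at least $W_{f_B}\ge bKW_j$. In each stated case the cost does not rise. □

### 4.3 Loss of Memory

Let $g=\lceil\log K\rceil+1$. A row is *wiped at time $a$* if it is dead throughout $[a-g,a)$. Divide time into *slots* of length $g+1$.

**Proposition 4.2.** Suppose $c>0$ at the start of a slot, and fix a row $r$. There is an event of conditional probability at least $1/K$, specified by the current configuration and the rings in the slot, on which $r$ is wiped at the end of the slot. If the block of $r$ is unsolved, this event involves only the rings of that block, including $w_B$.

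*Proof.* Choose a tree variable $\xi_0$ equal to 1, in a row of the block if possible. Let $\xi_0,\dots,\xi_d=y_r$ be the tree path, so $d\le5$. Require the following:

- each $\xi_i$ with $i\ge1$ has a 1-ring in the $i$-th fifth of the first time unit;
- no variable on the path has a 0-ring in that unit;
- $y_r$ has no 0-ring in the rest of the slot.

By Proposition 4.1(i), these 1-rings are obeyed. The probability is at least a constant times $e^{-g/2}$, which exceeds $1/K$. □

## 5. The Probability of Solving a Row

Divide time into *cells* of length $\delta=K^{-4}$. For a given block, the *front record* assigns to each cell the maximum of $f_B$ over that cell. This section shows that, once the front record is prescribed, a row is solved hardly more often than by guessing its leaves.

**Proposition 5.1.** Fix a row $r$, a cell $I_0$, and a function $p$ from cells to $\{1,\dots,K\}$. There is an event $\mathcal M_r(I_0,p)$, determined by the rings and initial leaves of row $r$, with

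$$\Pr\mathcal M_r(I_0,p)\le K^C2^{-K}.$$

It occurs whenever both of the following hold:

(a) for some $a$ that is 0 or a time at which $r$ is wiped, the first time $s\ge a$ at which $r$ is solved lies in $I_0$;

(b) $p$ agrees with the front record during the $K^3$ time units before $I_0$.

The proof occupies the rest of this section. It reads the rings backward from $I_0$.

### 5.1 A Single Leaf

Suppose that each cell in a consecutive sequence ending with $I_0$ is given one of three *modes*: free, loose or checked. The mode of $I_0$ is checked.

The *lower trajectory* of the leaf goes to 0 at every 0-ring and to 1 at every 1-ring in a free cell. It ignores the other 1-rings. It *passes* if it is 0 at the end of every checked cell.

Let $P^0\ge P^1$ be the probabilities of passing from the initial values 0 and 1. Define

$$\epsilon=1-e^{-\delta/2},\quad \theta^*=\frac{1-\epsilon}{1+\epsilon},\quad \mu=\frac{P^0+P^1}2,\quad \theta=\frac{P^0}\mu-1,\quad \rho=\frac{1+\theta}{1+\theta^*}.$$

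For $I_0$ alone, $\mu=(1+\epsilon)/2$ and $\theta=\theta^*$. Adding an earlier cell has the following effect:

$$\begin{array}{lll}\text{free:}&\mu\text{ is unchanged},&\theta\to e^{-\delta}\theta;\\ \text{loose:}&\mu\to(1+\epsilon\theta)\mu,&P^0\text{ is unchanged};\\ \text{checked:}&\mu\to\rho\mu,&\theta\to\theta^*,\quad P^0\text{ is unchanged}.\end{array}\tag{5.1}$$

Indeed, a free cell resamples the leaf with probability $1-e^{-\delta}$. A loose cell replaces $P^1$ by $(1-\epsilon)P^1+\epsilon P^0$, and a checked cell replaces it by $\epsilon P^0$.

It follows that always $0\le\theta\le\theta^*$ and $1/2\le\rho\le1$. Note also that $\mu\rho=P^0/(1+\theta^*)$.

### 5.2 Histories

A *history* specifies the status of the row, live or dead, at the start of $I_0$, and then a type for each successively earlier cell. In a cell $I$ with $p(I)=q$, the type determines a weight and the modes of the leaves:

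| Type | Weight | Modes |
|---|---|---|
| dead throughout | $1$ | all free |
| live throughout | $e^{-\delta/2}$ | $j<q$ checked, $j=q$ loose, $j>q$ free |
| different status at the two ends | $\delta/2$ | all loose |
| same status at the ends, but not constant | $\delta^2$ | all loose |

The weight bounds the probability of a requirement on the rings of $y_r$ in that cell. The four requirements are, respectively: nothing; no 1-ring; a ring with the value of $y_r$ at the later end; and rings of both values. The weight of a history is the product of its cell weights.

A history determines $\mu_j,\theta_j,\rho_j$ for each leaf by (5.1). Put

$$\Psi=\prod_j\mu_j,\qquad\Theta=\sum_j\theta_j,\qquad R_l=\prod_{j\le l}\rho_j,$$

$$U=\sum_{l=1}^Kl^{24}R_l,\qquad V=\sum_{l=1}^Kl^{23}R_l.$$

With $A=2^{28}$, define

$$F_{\rm live}=\Psi(\Theta^{24}+AU),\qquad F_{\rm dead}=\Psi(\Theta^{24}+4AV). \tag{5.2}$$

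The *potential* $F$ of a history is $F_{\rm live}$ or $F_{\rm dead}$, according to the status at its earliest time. We have

$$F\ge\Psi,\qquad F_{\rm dead}\le4F_{\rm live},\qquad F_{\rm live}\le KF_{\rm dead}.$$

### 5.3 Contraction of the Potential

**Proposition 5.2.** There is an absolute constant $\Theta_0\ge48$ with the following property. If a history has $\Theta\ge\Theta_0$, then the sum over its one-cell extensions of cell weight times new potential is at most $\{1-\delta/(50K)\}F$.

*Proof.* Making all leaves loose multiplies each expression in (5.2) by at most $1+O(K\delta)$. The last two types therefore contribute at most $\delta/2$ times the potential of the opposite status, plus $O(K^2\delta^2)F$. Errors of this order are negligible compared with $\delta F/K$.

*Dead status.* In a cell that is dead throughout, $\Psi$ is unchanged and $\Theta^{24}$ is multiplied by $e^{-24\delta}$. Also, $R_l$ is multiplied by

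$$1-\delta\sum_{j\le l}\frac{\theta_j}{1+\theta_j}+O(K^2\delta^2).$$

If $\sum_{j\le l}\theta_j\ge l/2$, the sum displayed is at least $l/4$. Otherwise $R_l\le0.8^l$, by the inequality of arithmetic and geometric means. To first order, $V$ therefore decreases by at least $\delta(U/4-C)$.

Including the change of status, the total first-order change of the potential, divided by $\delta\Psi$, is at most

$$-24\Theta^{24}-AU+\tfrac12(\Theta^{24}+AU)+C\le-\tfrac18(\Theta^{24}+4AV).$$

Here we used $V\le U$ and took $\Theta_0$ large. This is more than is required.

*Live status.* We split the effect of a cell that is live throughout into two parts. First apply the checks to the leaves $j<q$. These raise $\Theta$ by $d=\sum_{j<q}(\theta^*-\theta_j)$ and multiply $\Psi$ by at most $e^{-d/2}$. Since $\Theta\ge48$, they do not increase $\Psi\Theta^{24}$. By (5.1), they do not increase any $\Psi R_l$ either.

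The expression

$$\Big(1-\frac\delta{24K}\Big)F_{\rm live}-\frac\delta2F_{\rm dead} \tag{5.3}$$

is a positive combination of these quantities, so the checks do not increase it. It therefore suffices to bound the contribution of the live cell by (5.3) evaluated *after* the checks, up to negligible errors.

After the checks, $R_l=1$ for $l<q$ and $R_q\ge1/2$. Put $U_+=\sum_{l\ge q}l^{24}R_l$. Then

$$q^{24}\le2U_+,\qquad U\le(2K+1)U_+,\qquad V\le U_+/8+C. \tag{5.4}$$

For the last inequality, the terms $l<q$ sum to at most $q^{24}/24\le U_+/12$. The terms $l\ge\max(q,24)$ sum to at most $U_+/24$, and the remaining terms are bounded by a constant.

Now apply the loose mode to leaf $q$, the free mode to the later leaves, and the weight $e^{-\delta/2}$. Since $(1+\epsilon)e^{-\delta/2}\le1$, none of $\Psi\Theta^{24}$ and $\Psi R_l$ increases. Two kinds of terms decrease further.

- For $l\ge q$, the term $\Psi R_l$ depends on leaf $q$ only through $P_q^0$. It is therefore multiplied by at most $e^{-\delta/2}$.
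- If $\Theta\ge2q$, the free leaves carry at least half of $\Theta$. Then $\Psi\Theta^{24}$ is multiplied by at most $1-12\delta+O(\delta^2)$.

Add $(\delta/2)F_{\rm dead}$ to the result. The first-order change from $F_{\rm live}$, divided by $\delta\Psi$, is at most

$$-\tfrac12AU_+-12\,\Theta^{24}\,\mathbf 1_{\{\Theta\ge2q\}}+\tfrac12\Theta^{24}+2AV. \tag{5.5}$$

By (5.4), $2AV\le AU_+/4+C$. If $\Theta<2q$, then $\Theta^{24}\le2^{25}U_+=AU_+/8$. In both cases, for large $\Theta_0$, (5.5) is at most

$$-\tfrac18AU_+-\tfrac12\Theta^{24}+C\le-\tfrac18(\Theta^{24}+AU_+)\le-\frac{\Theta^{24}+AU}{24K}.$$

This is the required bound by (5.3). □

### 5.4 Proof of Proposition 5.1

Stop a history as soon as it reaches time 0, has $\Theta<\Theta_0$, or covers $K^3$ time units before $I_0$.

Let $\mathcal M_r(I_0,p)$ be the event that, for some stopped history, the requirements on the rings of $y_r$ hold and all $K$ lower trajectories pass. These trajectories start from the initial leaves if the history reaches time 0, and from zero otherwise.

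Suppose (a) and (b) hold, and follow the actual history of the row. If $a$ is the time of a wipe, the dead cells in $[a-g,a)$ reduce $\Theta$ to at most 1, unless the history has already stopped. So the row is unsolved in all the cells examined before $I_0$.

By Proposition 4.1(i), a cell in which the row is live throughout then contains no 1-ring of $y_r$. By Proposition 4.1(ii), every 1-ring in a free cell is obeyed, so each leaf dominates its lower trajectory. By (4.2) and (a), the leaf is 0 at some moment in each checked cell. Its lower trajectory cannot rise in that cell, and so it passes. Thus $\mathcal M_r(I_0,p)$ occurs.

For a given history, the requirements on different variables are independent. Their joint probability is at most the weight times $\Psi$ if time 0 is reached, because the initial leaves are uniform. Otherwise it is at most the weight times $\prod_jP_j^0\le\Psi e^\Theta$.

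The two starting potentials are $O(K^{25})2^{-K}$. By Proposition 5.2, the sum of weight times potential over stopped histories obeys the same bound. For histories that cover $K^3$ time units, the bound has an additional factor $e^{-K^2/50}$. Since $F\ge\Psi$ and $\Theta\le K$,

$$\Pr\mathcal M_r(I_0,p)\le\big(e^{\Theta_0}+e^{K-K^2/50}\big)\,O(K^{25})\,2^{-K}.\qquad\square$$

## 6. The Lower Bound

Divide time into *rounds* of $K^{22}$ slots, numbered from 0. Note that

$$(1-1/K)^{K^{22}}\le e^{-bK^2}. \tag{6.1}$$

### 6.1 The Probability of Solving a Block

The front record depends on the run, so we must take a union bound over it. This is affordable because a low front quickly wipes rows that are already solved.

**Proposition 6.1.** For each block $B$ and round $i$, there is an event $\mathcal A_B(i)$, determined by the rings and initial leaves of the rows of $B$, with

$$\Pr\mathcal A_B(i)\le K^{Cb}2^{-bK}.$$

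It occurs whenever $B$ is solved at some time in round $i$, and either $i=0$ or every row of $B$ is wiped in round $i-1$.

*Proof.* Let $B$ be solved at time $s^*$ in round $i$. For each row, let $a_r$ be the last time up to $s^*$ at which it is wiped, or 0 if there is none. Let $s_r\le s^*$ be the first time from $a_r$ on at which it is solved.

Let $\mathcal R$ consist of the $b/K$ rows with the smallest $s_r$, and let $s^\circ$ be the largest of their times. No row of $\mathcal R$ is wiped in $(s^\circ,s^*]$. All cells used below lie in rounds $i-2$, $i-1$ and $i$, which contain at most $K^{27}$ cells.

Call a cell $I$ *low* if the front record there is below $K$. Let $\mathcal W_r(I)$ be the following event:

- $z_{rK}$ has a 1-ring in the first half of $I$ and no 0-ring in $I$;
- $y_r$ has a 1-ring in the second half of $I$, and no 0-ring in $I$ or the next $g$ time units.

Its probability is at least $K^{-9}$. If $I$ is low and $\mathcal W_r(I)$ occurs, Proposition 4.1 shows that $r$ is wiped $g$ time units after $I$.

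*Case 1: at least $K^{17}$ low cells lie in $[s^\circ,s^*-g]$.* Choose $K^{12}$ of them whose starting times differ by at least $g+\delta$. The events $\mathcal W_r(I)$ fail for all these cells and all $r\in\mathcal R$. For fixed rows and cells, these events are independent. The probability that such rows and cells exist is therefore at most

$$2^b(K^{27})^{K^{12}}\exp\{-K^{-9}(b/K)K^{12}\}\le2^{-bK}.$$

*Case 2: there are fewer.* Then at most $2K^{17}$ low cells meet $[s^\circ-K^3-\delta,s^*]$. Let $p$ equal the front record on these cells and $K$ elsewhere. There are at most $(K^{28})^{2K^{17}}\le2^b$ possible functions $p$.

For each $r\notin\mathcal R$, let $I_r$ be the cell containing $s_r$. By Proposition 5.1, all the events $\mathcal M_r(I_r,p)$ with $r\notin\mathcal R$ occur. For fixed $\mathcal R$, $p$ and cells $I_r$, they are independent. The probability that such a choice exists is at most

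$$2^b\,2^b\,K^{27b}\,(K^C2^{-K})^{b-b/K}\le K^{C'b}2^{-bK},$$

with $C'$ absolute.

Let $\mathcal A_B(i)$ be the union of the two existence events. □

### 6.2 Final Results

**Theorem 6.1.** Let $n$ be sufficiently large and $e^{\sqrt{\log n}}\le\Delta\le\sqrt n$. There is a satisfiable 3-CNF formula with $n$ variables and at most $\Delta n$ clauses such that, for every hill climber and every $m\ge0$,

$$\Pr\{\text{a solution is visited within }m\text{ steps}\}\le(m+1)\,2^{-n+Cn(\log\log\Delta)^2/\log\Delta}.$$

The same holds for a 4-CNF formula with distinct clauses.

*Proof.* Use (4.1), and let $\tau$ be the first time at which $c=0$. We bound the probability that $\tau$ lies in a given round $i$.

Suppose first that $i\ge n$. Fix a block and a round. By Proposition 4.2 and (6.1), the conditional probability that $c>0$ throughout the round and some row of the block is not wiped in it is at most $be^{-bK^2}\le1/4$.

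Hence, outside an event of probability $n4^{-n}$, if $\tau$ lies in round $i$, then each block $B$ has all its rows wiped in one of the preceding $n$ rounds. Let $a_B$ be the end of such a round. If $i<n$, put $a_B=0$ instead.

Let $i_B$ be the round containing the first time from $a_B$ on at which $B$ is solved. This time is at most $\tau$, so $i_B$ has at most $n$ possible values. Either round $i_B$ starts at $a_B$, or $B$ is unsolved throughout round $i_B-1$. Each block therefore satisfies at least one of the following:

(α) $\mathcal A_B(i_B)$ occurs;

(β) $B$ is unsolved throughout round $i_B-1$, and some row of $B$ is not wiped in that round.

Fix all the $i_B$, an alternative for each block, and an unwiped row in each block of type (β). The events (α) are independent.

Condition on all rings and initial leaves of the blocks of type (α). The rings of the remaining blocks are still independent Poisson processes. Reveal them slot by slot. Given the past, the events of Proposition 4.2 for distinct unsolved blocks are independent, and each has probability at least $1/K$. A block of type (β) must avoid its event in all $K^{22}$ slots of round $i_B-1$. By (6.1), each such block contributes a factor at most $e^{-bK^2}$.

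Summing over the choices gives

$$\Pr\{\tau\text{ in round }i\}\le n4^{-n}+\Big[n\big(K^{Cb}2^{-bK}+be^{-bK^2}\big)\Big]^J.$$

Our range of $\Delta$ implies $n\le K^b$. Since $JbK=n-O(n/K)$, the right side is at most $2^{-n+O(n\log K/K)}$.

By Markov's inequality, the $m$-th proposal occurs by time $4m/n$ with probability at least $1/2$, independently of the discrete run. That time interval meets at most $m+1$ rounds. Finally, $\log K/K=O((\log\log\Delta)^2/\log\Delta)$. □

**Corollary 6.1.** Fix $k\ge4$ and consider satisfiable $k$-CNF formulas with $n$ variables and distinct clauses. Allow independent restarts after prescribed numbers of steps, counting each start as a step. Let $t(n)$ be the least number of steps in which Simulated Annealing, with the best schedules, finds a solution with probability at least $1/2$ on every such formula. Then

$$2^{\,n-O(n(\log\log n)^2/\log n)}\le t(n)\le2^{\,n-\Omega(n/\log n)},$$

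with constants depending on $k$. The same holds for $k=3$ and formulas with at most $n^{3/2}$ clauses, repetitions allowed. The lower bound holds for all hill climbers.

*Proof.* For the upper bound, repeat the run of Theorem 3.1, noting that $\log(10\Delta)=O(k\log n)$. For the lower bound, take $\Delta=\sqrt n$ in Theorem 6.1 and add the bounds for the separate runs. □

### 6.3 Discussion

The same mechanism explains both bounds. The numbers $B_i$ can be spread over about $\log\Delta$ scales. Proposition 3.3 shows that geometric cooling gains from each variable as the temperature passes through its scale. The proof lets the whole run last only about $1/k$ of a sweep, since a longer run may destroy the clauses that produce the gain. Each scale then receives time of order $1/(k\log\Delta)$.

Formula (4.1) shows that this limitation is real. In each block, only the leaves at the front can be driven toward zero. A live row gains from this at rate at most $1/2$, and its switch fails at rate $1/2$. The two upper levels of the tree prevent the algorithm from waiting for rows to be solved by chance one at a time.

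Theorem 6.1 also limits the convergence studied in [1]. On these formulas, under every schedule, the $L_1$ distance from the state distribution to the optimum vector is still $2-o(1)$ after $2^{n-o(n)}$ steps.

The obstruction can be removed by changing the proposals or the cost. Schöning's walk [9] proposes only variables of violated clauses, and takes $(2-2/k)^n$ steps up to a polynomial factor.

For the cost, recall the sparsification lemma [18], in the form of [12]. In time $2^{\eta n}\mathrm{poly}(n)$ it writes a $k$-CNF formula as a disjunction of at most $2^{\eta n}$ $k$-CNF formulas, each with $(k/\eta)^{O(k)}n$ clauses. Take $\eta$ to be a small constant times $1/(k^2\log k)$, and apply Theorem 3.1 to each of these formulas. For fixed $k\ge3$, annealing then solves $k$-SAT in time $2^{n-\Omega(n/(k^2\log k))}$.

## 7. Concluding Remarks

For satisfiable formulas of polynomial size and fixed width, at least three with repeated clauses and at least four without, we have determined the worst-case saving of Simulated Annealing over exhaustive search up to a factor $(\log\log n)^2$ in the exponent. Within that factor, a short geometric schedule with restarts is as good as any hill climber. Three questions remain.

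1. Can the factor $(\log\log n)^2$ be removed?
2. Does Theorem 6.1 hold for 3-CNF formulas with distinct clauses, or for constant $\Delta$? Our proof covers neither case.
3. What is the worst-case saving when the least cost is much larger than $n/k$, so that Theorem 3.1 does not apply?
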